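\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}

\def\bs{\boldsymbol}
\def\IFE{\bs{i}_{\text{IFE}}}

\title{Stability Analysis of A-SIS Contagion Dynamics\\ by Exact Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the threshold theorem of Paarporn and Xu for the Active Susceptible-Infected-Susceptible (A-SIS) model. The model describes malware in a well-mixed population with constant rate parameters, where a fixed fraction of the nodes can clean up others. We show that two ratios obey uncoupled scalar linear differential equations whenever infection is present. One is the share of active defenders among the infected nodes, and the other is the cure rate divided by the infected fraction. The two ratios determine the state, so the epidemic threshold, the uniqueness of the endemic equilibrium, and global asymptotic stability in both regimes follow directly. The proof includes the critical case. It also yields every trajectory in closed form.
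\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Malware uses the connections between computers to reach new victims, while a conventional defense protects only the machine on which it runs. \emph{Active cyber defense} lets healthy machines use those connections to repair compromised ones. Its dynamics have been studied through network models \cite{xu2015,zheng2015} and through optimal control \cite{lu2013}.

Paarporn and Xu \cite{px} introduced the A-SIS model, in which all nodes can recover on their own and some are also active defenders. Their main result \cite[Theorem 3.1]{px} gives a sharp threshold. At or below it the malware dies out, and above it every outbreak approaches a single endemic state. Their proof computes the spectrum of the Jacobian, uses convexity of the two nullclines, and inverts one of them by the quadratic formula. It then constructs two max-separable Lyapunov functions. The second requires four regions of the state space and a weight that is chosen differently in two parameter regimes. We know of no other proof of the theorem.

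The approach taken here draws on classical ideas. The SIS equation is linear in the reciprocal of the infected fraction, which is Bernoulli's substitution (see, e.g., \cite{shabbir}). Changes of variables by ratios of affine functions are the standard way to integrate Jacobi's equation \cite{jacobi} and, more generally, projective Riccati systems \cite{anderson}. In epidemic modeling, ratios of state variables to the infected fraction serve as fast variables in quasi-static approximations, as in the recent work of H\'ebert-Dufresne, Simon, and Kiss \cite{hsk}. Our observation is that A-SIS is a projective Riccati system, and that two natural ratios decouple it exactly. We verify this directly and use no result from these works.

\vspace{1mm}

\noindent\textbf{Contributions:} We prove the theorem of \cite{px} for all positive rates and every fraction of active defenders (Theorem \ref{thm:main}). The work consists of two applications of the quotient rule (Lemma \ref{lem:linear}), which replace the spectral, nullcline, and Lyapunov arguments. The only case distinction is the one in the statement of the theorem. Global asymptotic stability is defined in \cite{px} through convergence of trajectories, and we obtain Lyapunov stability as well. The same lemma solves the model explicitly and gives its convergence rates (Section \ref{sec:explicit}).

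%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The A-SIS contagion model}

We begin with the SIS model, where the idea of the proof is already visible.

\subsection{The SIS model as a linear equation}

With infection rate $\beta>0$ and recovery rate $\alpha>0$, the infected fraction in the SIS model obeys $\frac{di}{dt}=\beta i(1-i)-\alpha i$. For $i>0$, the ratio $q=\alpha/i$ satisfies
\begin{equation}\label{eq:sis}
    \frac{dq}{dt}=\alpha\beta-(\beta-\alpha)q .
\end{equation}
Hence $q\to\infty$ if $\beta\le\alpha$, and $q\to\alpha\beta/(\beta-\alpha)$ if $\beta>\alpha$. This is the SIS threshold theorem. With active defenders, the cure rate depends on the state. We will see that its ratio to $i$ still obeys an equation of the form \eqref{eq:sis}.

\subsection{A-SIS: Dynamics with active defenders}

In the model of \cite{px}, a fraction $x_a\in[0,1]$ of the nodes are \emph{active} and the others are \emph{reactive}. Let $i_a$ and $i_r$ be the fractions of the population that are infected and of each type, and let $i\triangleq i_a+i_r$. The state $\bs{i}=(i_a,i_r)$ lies in $\Gamma\triangleq[0,x_a]\times[0,1-x_a]$.

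Uninfected active nodes clean up their infected contacts at rate $\beta_a>0$. An infected node is therefore cured at the total rate
\begin{equation}\label{eq:gamma}
    \gamma\triangleq\alpha+\beta_a(x_a-i_a),
\end{equation}
and the equations of \cite{px} read
\begin{equation}\label{eq:asis}
    \begin{aligned}
        \frac{di_a}{dt}&=\beta(x_a-i_a)\,i-\gamma\, i_a,\\
        \frac{di_r}{dt}&=\beta(1-x_a-i_r)\,i-\gamma\, i_r.
    \end{aligned}\tag{A-SIS}
\end{equation}
The origin is the \emph{infection-free equilibrium} (IFE), written $\IFE$. We define the constants
\begin{equation}
    \mu\triangleq\alpha+\beta_a x_a,\qquad
    \lambda_+\triangleq\beta-\mu=\beta-\beta_a x_a-\alpha,
\end{equation}
and note that $\alpha\le\gamma\le\mu$ on $\Gamma$.

The model is well posed for the usual reason. The vector field is polynomial. On $\Gamma$, each of its components is nonnegative when the corresponding coordinate is zero, and nonpositive when that coordinate is at its upper bound. By Nagumo's invariance criterion \cite{nagumo}, these signs imply that a solution starting in the compact rectangle $\Gamma$ remains there and exists for all $t\ge0$.

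Adding the two equations gives
\begin{equation}\label{eq:growth}
    \frac{di}{dt}=g\,i,\qquad g\triangleq\beta-\beta i-\gamma .
\end{equation}
Thus, if $i_0\triangleq i(0)$ is positive, then $i(t)=i_0\exp(\int_0^t g\,d\tau)$ is positive for all $t\ge0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stability analysis by exact linearization}\label{sec:stability}

We use two notions of stability, the first of which is that of \cite{px}.

\begin{definition}
    An equilibrium $\bar{\bs{i}}\in\Gamma$ is \emph{globally asymptotically stable (GAS)} if it attracts every trajectory that starts at a non-equilibrium point of $\Gamma$. It is \emph{Lyapunov stable} if $\sup_{t\ge0}\|\bs{i}(t)-\bar{\bs{i}}\|\to0$ as $\bs{i}(0)\to\bar{\bs{i}}$ within $\Gamma$.
\end{definition}

\begin{theorem}[cf.\ {\cite[Theorem 3.1]{px}}]\label{thm:main}
    Let $\alpha,\beta,\beta_a>0$ and $x_a\in[0,1]$ in \eqref{eq:asis}.
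    \begin{enumerate}
        \item The IFE is GAS exactly when $\frac{\beta}{\alpha}\le1+\frac{\beta_a x_a}{\alpha}$, that is, when $\lambda_+\le0$.
        \item If $\lambda_+>0$, then the endemic state
        \begin{equation}\label{eq:endemic}
            \bs{i}^*\triangleq\frac{\lambda_+}{\lambda_++\alpha}\,(x_a,\,1-x_a)
        \end{equation}
        is the unique nonzero equilibrium in $\Gamma$, and it is GAS.
    \end{enumerate}
    In each regime, the GAS equilibrium is also Lyapunov stable.
\end{theorem}

For $0<x_a<1$, the point \eqref{eq:endemic} lies in the interior of $\Gamma$, so it is the unique interior equilibrium asserted in \cite{px}. For $x_a\in\{0,1\}$, the set $\Gamma$ is a segment and $\bs{i}^*$ lies in its relative interior. Both parts of the theorem follow from one lemma.

\begin{lemma}\label{lem:linear}
    Along any trajectory starting in $\Gamma\setminus\{\IFE\}$, the ratios $p\triangleq i_a/i$ and $q\triangleq\gamma/i$ satisfy
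    \begin{equation}\label{eq:linear}
        \boxed{\ \frac{dp}{dt}=\beta(x_a-p),\qquad
        \frac{dq}{dt}=\alpha\beta-\lambda_+q.\ }
    \end{equation}
    Every state in $\Gamma\setminus\{\IFE\}$ is recovered from its ratios by
    \begin{equation}\label{eq:inverse}
        \bs{i}=\Psi(p,q)\triangleq\frac{\mu}{q+\beta_a p}\,(p,\,1-p).
    \end{equation}
\end{lemma}
\begin{proof}
    By \eqref{eq:gamma}, we have $\beta_a(x_a-i_a)=\gamma-\alpha$ and $\beta_a i_a=\mu-\gamma$. Hence
    \[
        \frac{d\gamma}{dt}=-\beta_a\frac{di_a}{dt}
        =-\beta(\gamma-\alpha)\,i+\gamma(\mu-\gamma).
    \]
    With $g=\beta-\beta i-\gamma$, the equations for $i_a$ and $\gamma$ become
    \[
        \begin{aligned}
            \frac{di_a}{dt}-g\,i_a&=\beta x_a i-\beta i_a,\\
            \frac{d\gamma}{dt}-g\,\gamma&=\alpha\beta i-\lambda_+\gamma .
        \end{aligned}
    \]
    By \eqref{eq:growth}, the quotient rule reads $\frac{d}{dt}(z/i)=(\frac{dz}{dt}-gz)/i$ for any differentiable $z$. Dividing the two identities by $i$ therefore gives \eqref{eq:linear}. Finally, $q+\beta_a p=\mu/i$ and $\bs{i}=i\cdot(p,1-p)$, which gives \eqref{eq:inverse}.
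\end{proof}

\subsection{Stability of the IFE}

Suppose $\lambda_+\le0$ and $i_0>0$. Since $q>0$, equation \eqref{eq:linear} gives $\frac{dq}{dt}\ge\alpha\beta$. Together with $q(0)\ge\alpha/i_0$ and $i=\gamma/q\le\mu/q$, this yields
\begin{equation}\label{eq:decay}
    i(t)\le\frac{\mu}{\alpha}\cdot\frac{i_0}{1+\beta i_0t},\qquad t\ge0 .
\end{equation}
Here $i$ is the $\ell^1$ distance from $\bs{i}$ to $\IFE$. The bound tends to zero and never exceeds $\mu i_0/\alpha$, so the IFE is GAS and Lyapunov stable.

\subsection{Stability of the endemic equilibrium}

Suppose $\lambda_+>0$. At the point $\bs{i}^*$ we have
\[
    i=\frac{\lambda_+}{\lambda_++\alpha},\qquad
    \gamma=\alpha+\frac{\alpha\beta_a x_a}{\lambda_++\alpha}
          =\frac{\alpha\beta}{\lambda_++\alpha}.
\]
Its ratios are thus $(p^*,q^*)=(x_a,\alpha\beta/\lambda_+)$, and $\bs{i}^*=\Psi(p^*,q^*)$. This pair is the rest point of \eqref{eq:linear}, so every trajectory with $i_0>0$ satisfies
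\begin{equation}\label{eq:relax}
    \begin{aligned}
        p(t)-p^*&=e^{-\beta t}\,(p(0)-p^*),\\
        q(t)-q^*&=e^{-\lambda_+t}\,(q(0)-q^*).
    \end{aligned}
\end{equation}
In particular, the trajectory from $\bs{i}^*$ has constant ratios, so $\bs{i}^*$ is an equilibrium by \eqref{eq:inverse}. Since $\Psi$ is continuous at $(p^*,q^*)$, every trajectory with $i_0>0$ converges to $\bs{i}^*$. Hence $\bs{i}^*$ is GAS and is the only nonzero equilibrium. It also follows that the IFE is not GAS, which is the remaining direction of part 1.

Finally, as $\bs{i}(0)\to\bs{i}^*$, the initial ratios tend to $(p^*,q^*)$. By \eqref{eq:relax}, so do the ratios at time $t$, uniformly in $t\ge0$. Applying $\Psi$ gives Lyapunov stability, and Theorem \ref{thm:main} is proved. \hfill$\square$

\vspace{1mm}

We remark on the origin of the two ratios. System \eqref{eq:asis} can be written as
\[
    \frac{d\bs{i}}{dt}=\beta i\,(x_a,1-x_a)-\mu\,\bs{i}-(\beta i-\beta_a i_a)\,\bs{i}.
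\]
Both types of node face the same infection and cure rates, so the only nonlinear term is a scalar linear form times the state. This is the projective Riccati form mentioned in the Introduction. That term cancels in $i_a/i$, and then $1/i$ obeys a linear equation driven by $p$. The combination $q=\mu/i-\beta_a p$ removes this last coupling.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Explicit trajectories of A-SIS dynamics}\label{sec:explicit}

Lemma \ref{lem:linear} also describes the transient behavior of the system.

\begin{corollary}
    Under the assumptions of Theorem \ref{thm:main}, let the initial state lie in $\Gamma\setminus\{\IFE\}$ and have ratios $(p_0,q_0)$. Then $\bs{i}(t)=\Psi(p(t),q(t))$, where
    \begin{equation}\label{eq:explicit}
        \begin{aligned}
            p(t)&=x_a+(p_0-x_a)e^{-\beta t},\\
            q(t)&=q_0e^{-\lambda_+t}+\alpha\beta\,\frac{1-e^{-\lambda_+t}}{\lambda_+},
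        \end{aligned}
    \end{equation}
    and the last fraction is read as $t$ when $\lambda_+=0$. As $t\to\infty$,
    \begin{itemize}
        \item $e^{|\lambda_+|t}\,i(t)\to\mu/(q_0+\alpha\beta/|\lambda_+|)$ if $\lambda_+<0$;
        \item $t\,i(t)\to1/\alpha$ if $\lambda_+=0$;
        \item $\|\bs{i}(t)-\bs{i}^*\|=O(e^{-\lambda_+t})$ if $\lambda_+>0$, with a constant that depends on the initial state.
    \end{itemize}
\end{corollary}
\begin{proof}
    Integrating \eqref{eq:linear} gives \eqref{eq:explicit}. The first two limits follow from $i=\mu/(q+\beta_a p)$, because $p$ is bounded and because $\mu=\beta$ when $\lambda_+=0$. The third statement follows from \eqref{eq:relax}, since $\lambda_+<\beta$ and $\Psi$ is smooth near $(p^*,q^*)$.
\end{proof}

Thus an operator who deploys just enough active defense to reach the threshold does eliminate the malware asymptotically, but the infected fraction decays only like $1/(\alpha t)$.

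%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Away from the infection-free state, the A-SIS model is a pair of uncoupled linear equations in the ratios $i_a/i$ and $\gamma/i$. The threshold theorem of Paarporn and Xu then reduces to the sign of one coefficient, as it does for the SIS model. The cancellation behind this uses homogeneous mixing, and we make no claim about active defense on general networks.

\end{document}
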